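# How the angle governs uniqueness and complexity in complex-valued horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex horizontal linear complementarity problems; Column W-property; Diagonal dominance; Modulus-based methods; PPAD-hardness

**Abstract.** In this paper, we ask what remains of the theory of real horizontal linear complementarity problems when the unknowns range over complex sectors of half-opening $\gamma$. For real matrices, we prove that the column W-property holds if and only if the complex problem has a nonempty bounded solution set for all angles in $[0,\pi/2]$ and all known terms. Uniqueness is not inherited: for a common angle $\gamma\in(0,\pi/2)$, the values of $|\cos2\gamma|$ at which it fails can form any finite union of compact intervals in $(0,1)$. We then consider real matrices with unit diagonal and off-diagonal absolute column sums at most $\rho<1$, and we find the exact threshold $1/(|\cos2\gamma|+\sin2\gamma)$. If $\rho$ is below it, a modulus-based Jacobi method converges linearly to the unique solution. If $\rho$ is above it, reaching a suitable constant relative residual is PPAD-hard, even for M-matrices. With complex off-diagonal entries, the threshold is $1/\sqrt2$ for every angle in $(0,\pi/2)$, and above it deciding solvability is NP-hard.

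## 1. Introduction

Given $A,B\in\mathbb C^{n\times n}$, $q\in\mathbb C^n$ and $\boldsymbol\gamma\in[0,\pi/2]^n$, the complex-valued horizontal linear complementarity problem (CHLCP) asks for $z,w\in\mathbb C^n$ such that

$$Az-Bw=q;\qquad |\arg z_j|\le\gamma_j;\qquad |\arg w_j|\le\frac\pi2-\gamma_j;\qquad \operatorname{Re}(z^*w)=0,\tag{1.1}$$

for $j=1,\dots,n$. When all the $\gamma_j$ coincide, we speak of a *common angle* $\gamma$.

The case $B=I$ is the complex linear complementarity problem (CLCP). McCallum studied its solvability [1] and reduced it to a real problem of order $2n$ [2]. Li and Wu [3] applied to it the modulus-based methods of Bai [4], mostly with $\gamma=\pi/4$. Mezzadri and Galligani [5] then introduced (1.1) and allowed both a general $B$ and general angles. Their convergence analysis assumes that the solution is unique and gives sufficient conditions, to be checked for each $\boldsymbol\gamma$.

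The real horizontal problem (HLCP) is better understood. It is uniquely solvable for every known term exactly when $(A,B)$ has the column W-property [6]. Projected splitting methods solve it under strict column diagonal dominance [7]. Under the W-property, it is equivalent to a linear complementarity problem with a P-matrix. That problem lies in the subclasses CLS and UEOPL of PPAD [8,9] and is not known to be PPAD-hard; see [10] for recent algorithmic progress.

For real $A,B$ and $\gamma=\pi/4$, multiplication by $1+i$ turns (1.1) into two independent real HLCPs, so that all these facts carry over. It is then natural to ask *which of them survive at the other angles*. We have not found this question in the literature. Our answers are the following.

- Existence survives, and it characterizes the W-property. A real pair has this property if and only if the solution set of (1.1) is nonempty and bounded for all $\boldsymbol\gamma$ and $q$ (Theorem 3.1).
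- Uniqueness does not survive. For real pairs with the W-property, we determine exactly which sets of common angles in $(0,\pi/2)$ can be the set where it fails (Theorem 3.2).
- For real matrices with unit diagonal and off-diagonal absolute column sums at most $\rho<1$, there is a sharp threshold. For a common angle in $(0,\pi/2)$, it equals $1/(|\cos2\gamma|+\sin2\gamma)$. Below it, a modulus-based method converges linearly. At it, uniqueness is lost. Above it, the problem is PPAD-hard (Theorems 4.1, 4.2 and 5.1).
- Consequently, solving the CLCP with a real P-matrix is PPAD-hard for every common angle $\gamma\ne\pi/4$ in $(0,\pi/2)$ with rational tangent (Corollary 5.1).
- If the off-diagonal entries may be complex, the threshold becomes $1/\sqrt2$, and above it solvability is NP-hard to decide (Theorems 4.1, 4.2 and 5.2).

For real matrices, the transition occurs neither when $B=I$ nor when $\gamma=\pi/4$. Thus, it requires both the generalizations made in [5].

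Section 2 contains the formulation and the algorithm. Section 3 deals with solvability, Section 4 with convergence, and Section 5 with complexity. Section 6 evaluates the threshold on some examples, and Section 7 concludes the paper.

We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $t^+=\max\{t,0\}$. A *column representative* of a real pair $(A,B)$ is a matrix whose $j$th column is $A_j$ or $B_j$ for each $j$. The pair has the *column W-property* if the determinants of all these matrices are nonzero and have the same sign. By [6] and the sign-reversal characterization of P-matrices [11], each of the following is equivalent to it:

- (W1) the real HLCP has a unique solution for every real $q$;
- (W2) $B$ is nonsingular and $B^{-1}A$ is a P-matrix;
- (W3) if $y,y'$ are real, $Ay=By'$, and $y_jy_j'\le0$ for all $j$, then $y=y'=0$.

## 2. Modulus-based formulation of the CHLCP

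### 2.1. Equivalent piecewise linear system

Let $K_\gamma=\{a\in\mathbb C:|\arg a|\le\gamma\}$, with $0$ included. Its polar cone is $K_\gamma^\circ=-K_{\pi/2-\gamma}$. Let $\Pi$ and $\Pi^\circ=I-\Pi$ be the projections onto these cones. On vectors, they act component-wise with the angles $\gamma_j$.

By Moreau's decomposition [12], the last three conditions in (1.1) hold if and only if $z=\Pi x$ and $w=-\Pi^\circ x$, where $x=z-w$. Hence, (1.1) is equivalent to

$$f_{\boldsymbol\gamma}(x):=A\Pi x+B\Pi^\circ x=q.\tag{2.1}$$

For $0<\gamma<\pi/2$, set $u=e^{i\gamma}$ and $\nu=-i\bar u$. The plane is the union of the four *cells*

$$K_\gamma,\qquad K_\gamma^\circ,\qquad C_\gamma=\operatorname{cone}\{u,iu\},\qquad C_{-\gamma}=\operatorname{cone}\{\bar u,\nu\}.$$

On them, $\Pi$ equals $I$, $0$, $E_\gamma$ and $E_{-\gamma}$, respectively, where $E_\phi$ is the orthogonal projection onto $\mathbb Re^{i\phi}$.

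**Lemma 2.1.** *Let $\boldsymbol\gamma\in(0,\pi/2)^n$. The CHLCP has a unique solution for every $q$ if and only if the real determinants of the $4^n$ linear pieces of $f_{\boldsymbol\gamma}$ are nonzero and have the same sign.*

**Proof.** The CHLCP is equivalent to the real HLCP [5, Eq. (2.3)]. Each column representative of that problem is the product of a linear piece of $f_{\boldsymbol\gamma}$ and of the corresponding representative for $A=B=I$. The problem with $A=B=I$ is uniquely solvable for every $q$, so the determinants of the second factors are nonzero and have the same sign. The claim follows from (W1). □

### 2.2. Diagonally dominant problems and their solution

If $A$ and $B$ have positive diagonals, a positive scaling of the $z_j$ and $w_j$ makes these diagonals equal to one and preserves the constraints. We therefore write $A=I-U$ and $B=I-V$, where $U$ and $V$ have zero diagonal. Then, (2.1) becomes

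$$x=F(x):=U\Pi x+V\Pi^\circ x+q,\tag{2.2}$$

and $x-F(x)$ is the residual $Az-Bw-q$. We call $x$ an *$\varepsilon$-solution* if $\|x-F(x)\|_\infty\le\varepsilon\|q\|_\infty$.

Fix $\rho\in(0,1)$ and a finite nonempty set $\Gamma\subset(0,\pi/2)$. For $\mathbb F=\mathbb R$ or $\mathbb C$, let $\mathcal D_{\mathbb F}(\rho,\Gamma)$ be the class of problems (2.2) where

- $U$ and $V$ have entries in $\mathbb F$ and absolute column sums at most $\rho$;
- every $\gamma_j$ belongs to $\Gamma$;
- $q\in\mathbb C^n$ is arbitrary.

Let $\mathcal M(\rho,\Gamma)$ be the subclass with $U,V\ge0$, in which $A$ and $B$ are M-matrices. Every pair in $\mathcal D_{\mathbb R}(\rho,\Gamma)$ has the W-property, since its column representatives are strictly column diagonally dominant with positive diagonal.

**Method 1** (*Modulus-based Jacobi method on sectors*). *Set $|x|_{\boldsymbol\gamma}=\Pi x-\Pi^\circ x$. Given $x^{(0)}\in\mathbb C^n$, compute*

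$$x^{(k+1)}=F(x^{(k)})=\tfrac12(U+V)x^{(k)}+\tfrac12(U-V)|x^{(k)}|_{\boldsymbol\gamma}+q,$$

*and take $z^{(k)}=\Pi x^{(k)}$ and $w^{(k)}=-\Pi^\circ x^{(k)}$.*

**Remark 2.1.** Method 1 is the complex counterpart of the Jacobi method in [7]. It generates the same $z^{(k)},w^{(k)}$ as a special case of [5, Method 3]. In the notation of that paper, take $M_{A_1}=-N_{A_2}$ and $N_{A_1}=-M_{A_2}$ to be the real reformulations of $I$ and $U$, and split $B$ in the same way.

## 3. Solvability analysis for real matrices

If $z,w$ satisfy the last three conditions in (1.1), their real parts are non-negative and

$$\operatorname{Im}z_j\operatorname{Im}w_j=-\operatorname{Re}z_j\operatorname{Re}w_j\le0,\qquad j=1,\dots,n.\tag{3.1}$$

### 3.1. Existence of solutions

**Theorem 3.1.** *A real pair $(A,B)$ has the column W-property if and only if the solution set of (1.1) is nonempty and bounded for every $\boldsymbol\gamma\in[0,\pi/2]^n$ and every $q\in\mathbb C^n$.*

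**Proof.** Assume the W-property, and let $z,w$ solve (1.1) with $q=0$. By (3.1) and (W3), their imaginary parts vanish. Then $z_jw_j=0$ for all $j$, and (W3) gives $z=w=0$.

The map $f_{\boldsymbol\gamma}(x)$ is continuous in $(\boldsymbol\gamma,x)$ and positively homogeneous in $x$. By compactness, there is $c>0$ such that $\|f_{\boldsymbol\gamma}(x)\|_2\ge c\|x\|_2$ for all $\boldsymbol\gamma$ and $x$. Hence, the solution sets are bounded, and the Brouwer degree of $f_{\boldsymbol\gamma}$ does not depend on $\boldsymbol\gamma$. Moreover,

$$f_{\boldsymbol0}(x)=A(\operatorname{Re}x)^+-B(-\operatorname{Re}x)^++iB\operatorname{Im}x$$

is a continuous bijection by (W1) and (W2). The degree is therefore $\pm1$, and every $f_{\boldsymbol\gamma}$ is onto.

Conversely, assume that all the solution sets are nonempty and bounded. Let $C_S$ be the representative with columns $A_j$ for $j\in S$ and $B_j$ for $j\notin S$. Take $\gamma_j=\pi/2$ for $j\in S$ and $\gamma_j=0$ otherwise. The imaginary part of (2.1) then reads $C_S\operatorname{Im}x=\operatorname{Im}q$. Thus, every $C_S$ is nonsingular.

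If the W-property fails, there are $S$ and $k\notin S$ with $\det C_S\det C_{S\cup\{k\}}<0$. Let $h\neq0$ be a real vector orthogonal to the $n-1$ common columns of these matrices. Then $\alpha=h^TA_k$ and $\beta=h^TB_k$ have opposite signs.

Keep the above angles for $j\ne k$, set $\gamma_k=\pi/4$, and take a solution for $q=ih$. Multiplying the imaginary part of the system by $h^T$, we obtain

$$\alpha\operatorname{Im}z_k-\beta\operatorname{Im}w_k=\|h\|_2^2>0.$$

Hence, $a=\operatorname{Re}z\ge0$ and $b=\operatorname{Re}w\ge0$ satisfy $(a_k,b_k)\ne(0,0)$. They also satisfy $Aa=Bb$, and $a_jb_j=0$ for $j\ne k$. If $a_kb_k=0$, then $(a,b)$ is a nonzero solution for $q=0$.

If $a_kb_k>0$, choose real $y_k,y_k'$ with $\alpha y_k=\beta y_k'$ and $y_ky_k'=-a_kb_k$. The vector $A_ky_k-B_ky_k'$ is orthogonal to $h$, so it is a combination of the common columns. We can thus complete $y,y'$ so that $Ay=By'$, with $y_j'=0$ for $j\in S$ and $y_j=0$ for $j\notin S\cup\{k\}$. The numbers $a_k+iy_k$ and $b_k+iy_k'$ are orthogonal and have positive real parts. Therefore, $(a+iy,\,b+iy')$ is a nonzero solution for $q=0$, once $\gamma_k$ is replaced by $|\arg(a_k+iy_k)|$.

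In both cases, the positive multiples of this solution form an unbounded set of solutions, which is a contradiction. □

### 3.2. Angles at which uniqueness fails

In the next theorem, intervals may reduce to points.

**Theorem 3.2.** *Let $(A,B)$ be a real pair with the column W-property. There is a finite union $Z$ of compact intervals in $(0,1)$ with the following property: for a common angle $\gamma\in(0,\pi/2)$, the CHLCP has more than one solution for some $q$ if and only if $|\cos2\gamma|\in Z$. If $n\le3$, then $Z$ is empty.*

*Conversely, every union of $m\ge1$ compact intervals in $(0,1)$ is the set $Z$ of a pair $(M,I)$, where $M$ is a real P-matrix of order $4m$.*

**Proof.** By (W2), we may assume that $B=I$ and that $A=M$ is a P-matrix. Solutions exist by Theorem 3.1, so we can use Lemma 2.1.

A linear piece of $f_{\boldsymbol\gamma}$ has the form $I+((M-I)\otimes I_2)E$, where $E=\operatorname{diag}(E_1,\dots,E_n)$ and $E_j\in\{0,I,E_\gamma,E_{-\gamma}\}$. Its determinant is that of the compression of $M\otimes I_2$ to the range of $E$.

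Let $J,L,R$ be the sets of indices where $E_j=I,E_\gamma,E_{-\gamma}$, respectively. Let $N$ be the Schur complement of $M_{JJ}$ in $M$, which is a P-matrix. With $c=\langle u,\bar u\rangle=\cos2\gamma$, the determinant equals

$$(\det M_{JJ})^2\det\begin{pmatrix}N_{LL}&cN_{LR}\\cN_{RL}&N_{RR}\end{pmatrix}.$$

This is a polynomial in $s=c^2$ of degree at most $\min\{|L|,|R|\}$, and it is positive at $s=0$ and at $s=1$. Uniqueness fails exactly when one of these finitely many polynomials is non-positive. This gives the form of $Z$. If $n\le3$, the polynomials are affine, so $Z$ is empty.

For the converse, direct sums reduce the claim to a single interval $[c_1,c_2]$. Set $p=1/(c_1c_2)$, $\omega=(c_1+c_2)^2$, and

$$M=\begin{pmatrix}1&1&0&-1\\-p&1&0&0\\0&-\omega&1&1\\0&0&-p&1\end{pmatrix}.$$

We have the identity

$$(1+ps)^2-\omega p^2s=p^2(s-c_1^2)(s-c_2^2).\tag{3.2}$$

The principal minors of $M$ are $1$, $1+p$ and $(1+p)^2-\omega p^2$. By (3.2) with $s=1$, they are positive, and $\omega\theta^2<1$ for $\theta=p/(1+p)$.

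Set $X_1=E_2E_1$, $X_2=E_4E_3$ and $G_l=(I+pX_l)^{-1}pX_l$. By block elimination, the determinant of the piece given by $E$ is

$$\det(I+pX_1)\det(I+pX_2)\det(I-\omega G_2G_1),$$

and the first two factors are positive. Since $(E_\gamma E_{-\gamma})^2=sE_\gamma E_{-\gamma}$, each $G_l$ is one of

$$0,\qquad\theta I,\qquad\theta E_{\pm\gamma},\qquad\theta_sE_{\pm\gamma}E_{\mp\gamma},\qquad\text{with }\theta_s=\frac p{1+ps}.$$

Hence, the eigenvalues of $G_2G_1$ belong to $\{0,\ \theta^2,\ \theta^2s,\ \theta\theta_ss,\ \theta_s^2s^2,\ \theta_s^2s\}$. As $\theta_ss\le\theta$, all of them but the last are at most $\theta^2<1/\omega$. The last one is the trace of $G_2G_1$ when $X_1=E_\gamma E_{-\gamma}$ and $X_2=E_{-\gamma}E_\gamma$, in which case $G_2G_1$ has rank at most one.

Thus, some determinant is non-positive if and only if $\omega\theta_s^2s\ge1$. By (3.2), this means $c_1\le|c|\le c_2$. □

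**Remark 3.1.** In particular, a real pair with the W-property can be uniquely solvable at all common angles in $(0,\pi/2)$ except an arbitrarily prescribed $\gamma\ne\pi/4$ and its complement $\pi/2-\gamma$. No fixed finite list of test angles can certify uniqueness at the others.

## 4. Convergence analysis

Define $\kappa_{\mathbb C}=\sqrt2$ and

$$\kappa_{\mathbb R}=\max\big\{|\cos(\phi-\psi)|+|\sin(\phi-\psi)|:\ \phi,\psi\in\Gamma\cup(-\Gamma)\big\}.\tag{4.1}$$

For a common angle, $\kappa_{\mathbb R}=|\cos2\gamma|+\sin2\gamma$. In general, $1\le\kappa_{\mathbb R}\le\sqrt2$, and $\kappa_{\mathbb R}=1$ only for $\Gamma=\{\pi/4\}$.

### 4.1. Auxiliary lemmas

Let $\|\cdot\|_{\mathbb C}$ be the modulus on $\mathbb C$. Let $\|\cdot\|_{\mathbb R}$ be the norm on the real plane $\mathbb C$ whose unit ball is the convex hull of the points $i^ke^{\pm i\gamma}$, for $\gamma\in\Gamma$ and $k=0,\dots,3$. Then $|a|\le\|a\|_{\mathbb R}\le\sqrt2|a|$. For vectors, set $\|x\|_{\mathbb F}=\sum_j\|x_j\|_{\mathbb F}$. The use of an adapted polygonal norm is borrowed from the theory of the joint spectral radius [13].

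**Lemma 4.1.** *For every problem in $\mathcal D_{\mathbb F}(\rho,\Gamma)$, we have $\|F(x)-F(y)\|_{\mathbb F}\le\rho\kappa_{\mathbb F}\|x-y\|_{\mathbb F}$.*

**Proof.** The norm $\|\cdot\|_{\mathbb F}$ is absolutely homogeneous for scalars in $\mathbb F$. By the bound on the column sums, it suffices to show that

$$\|\Pi a-\Pi b\|_{\mathbb F}+\|\Pi^\circ a-\Pi^\circ b\|_{\mathbb F}\le\kappa_{\mathbb F}\|a-b\|_{\mathbb F}\qquad\text{for }a,b\in\mathbb C.$$

By subdividing the segment from $a$ to $b$, we may assume that both points lie in one cell. The cells $K_\gamma$ and $K_\gamma^\circ$ are immediate. In $C_\phi$, the left-hand side is $\|E_\phi v\|_{\mathbb F}+\|(I-E_\phi)v\|_{\mathbb F}$, with $v=a-b$.

For $\mathbb F=\mathbb C$, this is at most $\sqrt2|v|$. For $\mathbb F=\mathbb R$, it is a convex homogeneous function of $v$, so it suffices to test the vertices $v=i^ke^{i\psi}$ of the unit ball. There, it is at most $|\cos(\phi-\psi)|+|\sin(\phi-\psi)|$. □

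**Lemma 4.2.** *Consider a problem in $\mathcal D_{\mathbb R}(\rho,\Gamma)$. If $|\operatorname{Re}x|\le|\operatorname{Re}F(x)|$ and $|\operatorname{Im}x|\le|\operatorname{Im}F(x)|$ component-wise, then*

$$\max\{\|\operatorname{Re}x\|_1,\|\operatorname{Im}x\|_1\}\le\frac{\|\operatorname{Re}q\|_1+\|\operatorname{Im}q\|_1}{(1-\rho)^2}.$$

**Proof.** Let $z=\Pi x$ and $w=-\Pi^\circ x$. By (3.1), $|\operatorname{Im}z_j|+|\operatorname{Im}w_j|=|\operatorname{Im}x_j|$, and

$$\operatorname{Re}z_j+\operatorname{Re}w_j\le|\operatorname{Re}x_j|+2\sqrt{\operatorname{Re}z_j\operatorname{Re}w_j}\le|\operatorname{Re}x_j|+|\operatorname{Im}x_j|.$$

Since $U$ and $V$ are real, it follows that

$$\|\operatorname{Im}x\|_1\le\rho\|\operatorname{Im}x\|_1+\|\operatorname{Im}q\|_1,\qquad\|\operatorname{Re}x\|_1\le\rho\big(\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1\big)+\|\operatorname{Re}q\|_1.$$

These two inequalities give the claim. □

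### 4.2. Convergence theorem

**Theorem 4.1.** *Consider a problem in $\mathcal D_{\mathbb F}(\rho,\Gamma)$, with $\rho$ and $\Gamma$ fixed, and let $0<\varepsilon\le1/2$.*

*(a) If $\rho\kappa_{\mathbb F}<1$, the solution $x^*$ is unique, and Method 1 satisfies*

$$\|x^{(k)}-x^*\|_{\mathbb F}\le(\rho\kappa_{\mathbb F})^k\|x^{(0)}-x^*\|_{\mathbb F}.$$

*Starting from zero, it reaches an $\varepsilon$-solution in $O(\log(n/\varepsilon))$ iterations.*

*(b) If $\mathbb F=\mathbb R$ and $\rho\kappa_{\mathbb R}=1$, the iteration $x^{(k+1)}=(1-\tau)F(x^{(k)})$, with $x^{(0)}=0$ and a suitable $\tau$ of order $\varepsilon/n$, reaches an $\varepsilon$-solution in $O(n\varepsilon^{-1}\log(n/\varepsilon))$ iterations.*

**Proof.** Part (a) follows from Lemma 4.1 and the contraction principle.

For (b), we use the standard regularization of a nonexpansive map, and we omit the subscript of the norm. By Theorem 3.1 and Lemma 4.2, there is a solution with $\|x^*\|=O(n\|q\|_\infty)$. The contraction $(1-\tau)F$ has a fixed point $x_\tau$, and

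$$\|x_\tau-x^*\|\le(1-\tau)\|x_\tau-x^*\|+\tau\|x^*\|.$$

Thus, $\|x_\tau-x^*\|\le\|x^*\|$, and both $x_\tau$ and $F(x_\tau)$ have norm at most $2\|x^*\|$. Since $x_\tau-F(x_\tau)=-\tau F(x_\tau)$ and $F$ is nonexpansive,

$$\|x^{(k)}-F(x^{(k)})\|\le\big(2\tau+4(1-\tau)^k\big)\|x^*\|.$$

The claim follows. □

**Remark 4.1.** If $B=I$, then $V=0$, and $F$ is a contraction in the 1-norm for every $\rho<1$ and all angles. Hence, the factor $\kappa_{\mathbb F}$ is due to the horizontal form of the problem.

### 4.3. Sharpness of the threshold

We read (2.2) as a network. Node $j$ has an angle $\gamma_j$, a bias $q_j$, a state $x_j$, and two outputs $\Pi x_j$ and $\Pi^\circ x_j$. The $j$th columns of $U$ and $V$ contain the weights of the arcs that leave these outputs. The state of a node is its bias plus the weighted outputs that it receives. The dominance condition says that the arcs leaving each output have total absolute weight at most $\rho$.

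Let $\phi=\pm\gamma_j$, and let $c$ be an interior point of $C_\phi$. While $c+v$ stays in $C_\phi$, we have

$$\Pi(c+v)=\Pi c+E_\phi v,\qquad\Pi^\circ(c+v)=\Pi^\circ c+(I-E_\phi)v.$$

We call a node used in this way a *$\phi$-splitter*, and we call $v$ its *signal*. Given any bound on $|v|$, we can choose $c$ deep enough in the cell. The constant terms $\Pi c$ and $\Pi^\circ c$ can be cancelled by the biases of the receiving nodes. Therefore, a network of splitters acts real-linearly on signals within any prescribed bound.

Assume $\kappa_{\mathbb R}>1$, and let $\phi,\psi$ attain the maximum in (4.1). Changing both signs if necessary, we have $\phi=\gamma\in\Gamma$. Write $\psi-\phi\equiv\alpha\pmod{\pi/2}$ with $0<\alpha<\pi/2$, so that $\kappa_{\mathbb R}=\cos\alpha+\sin\alpha$. With $u=e^{i\gamma}$ and indices modulo 8, define

$$d_{2k}=i^ku,\qquad d_{2k+1}=i^ke^{i\alpha}u.$$

The vectors $d_{j-1}$ and $d_{j+1}$ are orthonormal, and

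$$d_j=\Lambda_{j,j-1}d_{j-1}+\Lambda_{j,j+1}d_{j+1},\qquad\Lambda_{j,j\pm1}:=\langle d_j,d_{j\pm1}\rangle>0.$$

With its other entries set to zero, $\Lambda$ is a symmetric $8\times8$ matrix whose row sums equal $\kappa_{\mathbb R}$.

A splitter of *type $j$* is a $\psi$-splitter if $j$ is even and a $\phi$-splitter if $j$ is odd. Its two outputs are, in some order, the components of the signal along $d_{j-1}$ and $d_{j+1}$.

**Theorem 4.2.** *(a) If $\rho\kappa_{\mathbb R}\ge1$, then $\mathcal M(\rho,\Gamma)$ contains a problem of order 8 with infinitely many solutions.*

*(b) If $\rho\ge1/\sqrt2$, then $\mathcal D_{\mathbb C}(\rho,\Gamma)$ contains a problem of order 2 with no solution.*

**Proof.** (a) Here $\kappa_{\mathbb R}>1$, because $\rho<1$. Take one splitter of each type. Send the output of node $j$ along $d_{j\pm1}$ to node $j\pm1$, with weight $1/\kappa_{\mathbb R}\le\rho$. If each node $j$ has signal $td_j$, then node $j$ receives

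$$\kappa_{\mathbb R}^{-1}(\Lambda_{j-1,j}+\Lambda_{j+1,j})\,td_j=td_j.$$

Hence, every small real $t$ gives a solution.

(b) Take a common angle $\gamma\in\Gamma$, and set $\Phi(a)=\frac{1+i}2\Pi a+\frac{1-i}2\Pi^\circ a$. For $c\in\mathbb C$, consider

$$x_1=\Phi(x_2)+\tfrac{1-i}2c,\qquad x_2=\Phi(x_1)+\tfrac{1-i}2c.\tag{4.2}$$

If $c\in K_\gamma$, then $x_1=x_2=c$ is a solution. On the other hand, let $\ell(a)=\langle a,u+iu\rangle$. Since $u\in K_\gamma$ and $iu\in K_\gamma^\circ$,

$$\ell(\Phi(a))=\langle\Pi a,u\rangle+\langle\Pi^\circ a,iu\rangle\ge\ell(a).$$

Applying $\ell$ to the sum of the two equations, we see that solvability requires $\ell(\frac{1-i}2c)=\langle c,iu\rangle\le0$. This fails for $c=-1$. □

## 5. Complexity analysis

In this section, $\rho$ and $\Gamma$ are fixed. Inputs and outputs have rational real and imaginary parts. We consider two settings:

- the *real setting*, where $\rho\kappa_{\mathbb R}>1$, all weights are non-negative, and $\gamma$ is the angle chosen in Section 4.3;
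- the *complex setting*, where $\rho\sqrt2>1$, weights are complex, and $\gamma$ is any element of $\Gamma$.

In both, $u=e^{i\gamma}$, $\nu=-i\bar u$, and $\sigma(t)=\min\{1,t^+\}$.

Simulating gates by truncated linear equations is a standard route to PPAD-hardness [14,15]. The obstacle here is that the weights leaving each output sum to less than one. We overcome it by obtaining gain from the geometry of the sectors.

### 5.1. Auxiliary lemmas

**Lemma 5.1.** *In either setting, let $g\in\mathbb R$. There is an acyclic network of splitters that satisfies the dominance condition and has the following property. When it is fed a signal $y$ through one arc of absolute weight $\rho/2$, it delivers $\lambda(y)u$, where $\lambda:\mathbb C\to\mathbb R$ is real-linear and $\lambda(\nu)=g$.*

**Proof.** In the real setting, take layers $l=0,\dots,L$, each with one splitter $(l,j)$ of every type $j$. For $l<L$, send the output of $(l,j)$ along $d_{j\pm1}$ to $(l+1,j\pm1)$, with weight $\rho$. Feed the input to a node $(0,j_0)$ such that $\nu$ is a non-negative combination of $d_{j_0-1}$ and $d_{j_0+1}$.

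For $y=\nu$ and $l\ge1$, the signal of $(l,j)$ is $m_j^{(l)}d_j$, where $0\ne m^{(1)}\ge0$ and $m^{(l+1)}=\rho\Lambda m^{(l)}$. The sum of the entries of $m^{(l)}$ is multiplied by $\rho\kappa_{\mathbb R}>1$ at each step. Any index can be reached from any other in at most four steps along positive entries of $\Lambda$. Hence, $\sup_lm_j^{(l)}=\infty$ for every $j$.

If $g\ge0$, use the output of $(L,1)$ along $d_0=u$. If $g<0$, use the output of $(L,3)$ along $d_4=-u$. For a suitable $L$, a last weight in $[0,\rho]$ gives exactly $gu$. For any other $y$, the delivered signal is still a real multiple of $u$ and is real-linear in $y$.

In the complex setting, take a chain of $\gamma$-splitters, and let $d=e^{i\pi/4}u$. Send the outputs $\Pi$ and $\Pi^\circ$ of each node to the next one, with weights $\rho e^{i\pi/4}$ and $\rho e^{-i\pi/4}$, respectively. Each step maps the signal $d$ to $\rho\sqrt2\,d$. Choose the phase of the input arc so that it turns $\nu$ into a positive multiple of $d$. For a long enough chain, the output $\Pi$ of the last node, with a weight in $[-\rho,\rho]$, gives $gu$. □

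We call this network an *amplifier of gain $g$*. We use it to simulate systems

$$t_k=\sigma\Big(b_k+\sum_lg_{kl}t_l\Big),\qquad k=1,\dots,m,\tag{5.1}$$

where the coefficients are integers in $[-4,4]$ and $(g_{kl})$ has at most two nonzero entries in each row and column.

**Lemma 5.2.** *In either setting, fix $\delta\in(0,1/10]$. There are constants $\eta,C_0>0$ with the following property. From (5.1), one can construct in polynomial time a problem of order $O(m)$ with $\|q\|_\infty\le C_0$. It belongs to $\mathcal M(\rho,\Gamma)$ in the real setting and to $\mathcal D_{\mathbb C}(\rho,\Gamma)$ in the complex one.*

*The problem has distinguished outputs $y_1,\dots,y_m$ such that, whenever $\|x-F(x)\|_\infty\le\eta$, there are real numbers $t_k$ with*

$$|y_k-t_k\nu|\le\delta,\qquad\Big|t_k-\sigma\Big(b_k+\sum_lg_{kl}t_l\Big)\Big|\le\delta.$$

*If $x$ is rational, such $t_k$ can be computed from it in polynomial time.*

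**Proof.** We first build a *module* for equation $k$, allowing irrational data. Set

$$h=\rho\sin2\gamma,\qquad a=\frac{\bar u-u}{\sin2\gamma},\qquad R=|a|+1,$$

and assume for the moment that its inputs satisfy $|y_l|\le R$. The module consists of at most two amplifiers, of gains $-g_{kl}/h$, followed by two nodes of angle $\gamma$ with states $x'$ and $x''$.

The amplifiers feed the first of these nodes. Choose its bias so that

$$x'=su+Niu,\qquad s=\frac{1-\xi}h,\qquad\xi=b_k+\sum_l\lambda_{kl}(y_l),$$

where the $\lambda_{kl}$ are real-linear and $\lambda_{kl}(\nu)=g_{kl}$. Take the constant $N$ so large that $N\sin2\gamma\ge|s|$ for all such inputs.

If $s\ge0$, then $x'\in C_\gamma$. If $s<0$, then $\langle x',u\rangle<0$ and $\langle x',\bar u\rangle=s\cos2\gamma-N\sin2\gamma\le0$, so $x'\in K_\gamma^\circ$. In both cases, $\Pi x'=s^+u$.

The second node is $x''=\rho\Pi x'+a$, and the output of the module is $y_k=\Pi^\circ x''$. With $r=(1-\xi)^+$, we have

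$$x''=\frac{(r-1)u+\bar u}{\sin2\gamma}=(1-r)\nu+\frac{1-(1-r)\cos2\gamma}{\sin2\gamma}\,\bar u,$$

where we used $u=\bar u\cos2\gamma-\nu\sin2\gamma$. The first expression shows that $x''\in K_\gamma$ for $r\ge1$. The second shows that $x''\in C_{-\gamma}$ for $0\le r\le1$. Therefore,

$$y_k=(1-r)^+\nu=\sigma(\xi)\nu.$$

Connect the modules as in (5.1). Each $y_k$ feeds at most two arcs of absolute weight $\rho/2$, so the dominance condition holds. Only finitely many different modules occur, whatever the system is.

Let $\eta\le1/2$, and replace all weights and biases by rational ones within distance $\eta$. Do this without increasing the moduli of the weights, and keep positive weights positive. This defines the problem.

Suppose that $\|x-F(x)\|_\infty\le\eta$. In every module, $x''$ is the sum of a point of $K_\gamma$ and of a number of modulus at most $|a|+2\eta$. Hence,

$$|y_k|=\operatorname{dist}(x'',K_\gamma)\le R,$$

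*whatever the inputs of the module are*. Thus, the assumption $|y_l|\le R$ holds everywhere.

Each module is acyclic and has bounded size, and projections are nonexpansive. Comparing it, node by node, with the exact module on the same inputs, we find a constant $C$, independent of $m$ and $\eta$, such that

$$\Big|y_k-\sigma\Big(b_k+\sum_l\lambda_{kl}(y_l)\Big)\nu\Big|\le C\eta.\tag{5.2}$$

In particular, every $y_k$ is within $C\eta$ of the line $\mathbb R\nu$. Let $t_k$ be within $\eta$ of $\langle y_k,\nu\rangle$. The states are bounded, so a fixed rational approximation of $u$ suffices to compute it. Then $y_k=t_k\nu+O(\eta)$ and $\lambda_{kl}(y_l)=g_{kl}t_l+O(\eta)$. The claim follows from (5.2) for a small enough $\eta$. □

We call $t_k$ *low* if $t_k\le\delta$ and *high* if $t_k\ge1-\delta$. Notice that $-\delta\le t_k\le1+\delta$ in all cases.

### 5.2. Complexity theorems

We use the following form of the Pure-Circuit problem. Its variables take values in $\{0,1,\bot\}$, and each variable is the output of exactly one gate and an input of exactly one gate. There are three kinds of gates:

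- NOT outputs the negation of its input if the input is $0$ or $1$.
- NOR outputs $1$ if both inputs are $0$, and it outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which is $0$ or $1$. If its input is $0$ or $1$, both outputs equal the input.

In all other cases, the outputs are unconstrained. Finding an assignment that satisfies all gates is PPAD-complete [15, Corollary 2.3].

**Theorem 5.1.** *Fix $\rho\in(0,1)$ and a finite nonempty set $\Gamma\subset(0,\pi/2)$.*

*(a) If $\rho\kappa_{\mathbb R}>1$, there is $\varepsilon>0$ such that finding an $\varepsilon$-solution is PPAD-hard on $\mathcal M(\rho,\Gamma)$.*

*Assume, in addition, that the angles in $\Gamma$ have rational tangents. Then the following statements hold on $\mathcal D_{\mathbb R}(\rho,\Gamma)$.*

*(b) If $\rho\kappa_{\mathbb R}>1$, finding an exact solution is PPAD-complete.*

*(c) If $\rho\kappa_{\mathbb R}=1$, an $\varepsilon$-solution can be found in time polynomial in the input size and in $1/\varepsilon$.*

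*(d) If $\rho\kappa_{\mathbb R}<1$, the exact solution can be found in polynomial time.*

**Proof.** (a) Represent the gates by the equations

$$\text{NOT: }\ t_{\rm out}=\sigma(2-3t),\qquad\text{NOR: }\ t_{\rm out}=\sigma(2-3t-3t'),$$

$$\text{PURIFY: }\ t_{\rm out}=\sigma(4t-1),\quad t_{\rm out}'=\sigma(4t-2).$$

They form a system (5.1). Apply Lemma 5.2 with $\delta=1/10$, and set $\varepsilon=\eta/C_0$. Given an $\varepsilon$-solution, read low values as $0$, high values as $1$, and the others as $\bot$.

For NOT and NOR, the argument of $\sigma$ exceeds $1$ if all inputs are low, and it is negative if some input is high. For PURIFY, both arguments are negative if $t$ is low and exceed $1$ if $t$ is high. Moreover, $t_{\rm out}$ is high if $t\ge1/2$, and $t'_{\rm out}$ is low if $t\le1/2$. Thus, all gates are satisfied.

(b) Hardness follows from (a). For membership, let $T$ be an integer larger than the bound in Lemma 4.2, and truncate the real and imaginary parts of $F$ to $[-T,T]$. By that lemma, the truncation is inactive at every fixed point of the resulting self-map of a box. Hence, its fixed points solve the CHLCP.

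The two components of $\Pi$ are continuous and have four rational linear pieces, so they are max–min combinations of these pieces [16]. The map is therefore computed by a circuit of polynomial size that uses sums, maxima, minima, rational constants, and products by rational constants. Finding an exact fixed point of such a map is in PPAD [17].

(c) and (d) Run the iterations of Theorem 4.1 with rounding. Rounding errors of size $e$ in a contraction of factor $\theta$ accumulate to at most $e/(1-\theta)$, so polynomially many bits suffice. This proves (c).

In (d), the solution is the only point of the rational polyhedron defined by a cell that contains it and by the linear system of that cell. Hence, it has polynomial encoding length. Continued fractions recover it from an approximation with polynomially many correct bits. □

**Corollary 5.1.** *Let $\gamma\in(0,\pi/2)$ have rational tangent, with $\gamma\ne\pi/4$. The CLCP with common angle $\gamma$ and a real P-matrix always has a solution, and finding one is PPAD-hard.*

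**Proof.** Existence follows from Theorem 3.1. Choose $\rho\in(1/\kappa_{\mathbb R},1)$, and multiply the problems of Theorem 5.1(a) by $B^{-1}$. By (W2), $B^{-1}A$ is a P-matrix. □

**Remark 5.1.** The corollary does not settle the complexity of real P-matrix problems, which correspond to $\gamma=\pi/4$. Indeed, the real reformulation of order $2n$ need not inherit the W-property, as Theorem 4.2(a) shows.

**Theorem 5.2.** *Fix $\rho\in(1/\sqrt2,1)$ and $\gamma\in(0,\pi/2)$. Deciding whether a problem in $\mathcal D_{\mathbb C}(\rho,\{\gamma\})$ has a solution is NP-hard.*

**Proof.** We reduce from 3-SAT. For each Boolean variable, introduce

$$t=\sigma(4t-2),\qquad t'=\sigma(4t-2),\qquad p=\sigma(4t'-2),\qquad p'=\sigma(2-4t'),$$

where $p$ and $p'$ represent its two literals. Copy the literals by binary trees of equations $t_{\rm out}=\sigma(4t_{\rm in}-2)$. Evaluate the formula by the gates $\sigma(3t_1+3t_2-1)$ for OR and $\sigma(3t_1+3t_2-4)$ for AND. Apply Lemma 5.2, and let $y$ be the output of the last module.

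Append the two nodes (4.2), with $c=(2\bar\nu y-1)/5$. The two new arcs that leave $y$ have total absolute weight $2\sqrt2/5<\rho$. Round these arcs and the two biases in the same way at both nodes. If $\delta$ and the rounding errors are small enough, then

- $|y|\le2\delta$ implies $\langle c,iu\rangle>0$, so that (4.2) has no solution;
- $|y-\nu|\le2\delta$ implies $c\in K_\gamma$, so that (4.2) has a solution.

Suppose that the formula is unsatisfiable and that the problem has a solution. For each variable, at least one of $p,p'$ is low. Choose a truth assignment under which every false literal is low. Copies preserve low values, OR is low if both inputs are low, and AND is low if one input is low. Hence, the last value is low and $|y|\le2\delta$, which is a contradiction.

Suppose now that the formula is satisfiable. Consider the module of $t=\sigma(4t-2)$ as a continuous map from its input to its output. For small $\eta$, (5.2) shows that it maps the closed discs of radius $C\eta$ around $0$ and around $\nu$ into themselves. By Brouwer's theorem, it has a fixed point in each disc.

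Choose these fixed points according to a satisfying assignment, and evaluate the other modules in topological order. All the values are then low or high, as prescribed by the formula. Thus, $|y-\nu|\le2\delta$, and the problem has a solution. □

## 6. Examples

Table 1 lists the threshold for real matrices at the common angles used in the experiments of [5], and at the most restrictive angle $\pi/8$. The values are obtained directly from (4.1).

**Table 1.** Threshold $1/\kappa_{\mathbb R}$ for a common angle.

| $\gamma$ | $\pi/8$ | $\pi/5$ | $\pi/4$ | $4\pi/15$ | $\pi/3$ |
|---|---|---|---|---|---|
| $1/\kappa_{\mathbb R}$ | 0.707 | 0.794 | 1 | 0.910 | 0.732 |

For instance, take M-matrices with $\rho=0.8$. At $\gamma=\pi/4$, Method 1 reduces the error by at least the factor $0.8$ at each step. At $\gamma=\pi/5$, the same class of matrices is PPAD-hard.

As a complex example, consider [5, Problem 4.2] with $\mu=3$. After scaling the diagonals to one, we can take

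$$\rho=\frac{\sqrt{13}+\sqrt5+4}{14}\approx0.703<\frac1{\sqrt2}.$$

By Theorem 4.1, this problem is uniquely solvable, and Method 1 converges, for every $q$ and every $\boldsymbol\gamma\in(0,\pi/2)^n$.

## 7. Conclusions

We have studied how the angles of the CHLCP affect the properties known for the real problem. For real matrices, the column W-property is exactly what guarantees nonempty bounded solution sets at all angles. For a common angle, uniqueness can nonetheless fail on any finite union of compact intervals of values of $|\cos2\gamma|$ in $(0,1)$.

For column diagonally dominant matrices with positive diagonal, we have found the exact amount of dominance that the angles require. For real matrices and angles with rational tangents, unless every problem in PPAD is solvable in polynomial time, an $\varepsilon$-solution can be found in time polynomial in the input size and $1/\varepsilon$ if and only if $\rho\kappa_{\mathbb R}\le1$. In the worst case over these classes, no other splitting can therefore extend the range in which a polynomial number of iterations suffices.

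These results do not exclude fast convergence on particular problems above the threshold. The complexity of finding an exact solution at $\rho\kappa_{\mathbb R}=1$ remains open.

## Acronyms

| | |
|---|---|
| CHLCP | Complex-valued horizontal linear complementarity problem |
| CLCP | Complex-valued linear complementarity problem |
| CLS | Continuous local search |
| HLCP | Horizontal linear complementarity problem |
| PPAD | Polynomial parity arguments on directed graphs |
| UEOPL | Unique end of potential line |
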